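\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Lower Bounds for the Largest Entry in the Inverse of a
Vandermonde Matrix with Nonnegative Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For real nodes $0 \leq a_0 < a_1 < \cdots$, let $M$ be the limit, as
$n \to \infty$, of the largest absolute value of an entry in the inverse of the
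Vandermonde matrix on the first $n$ nodes. Sanna, Shallit, and Zhang showed that
the nodes $a_h = b^h$, where $b > 1$, give a finite limit $M_b$. We show that, for
$1 < b \leq 2$, the infimum of $M$ subject to $a_h \leq b^h$ is within constant
factors of $(\log b)^{3/2} \exp(\pi^2/(5 \log b))$, which is $M_b^{3/5+o(1)}$ as
$b \to 1$. We also consider the slowest growth that allows $M$ to be finite, which
is quadratic. If $a_h \sim (\pi h/\tau)^2$, then
$M \geq \frac12 \max_k \tau^{2k}/(2k+1)!$, and the constant $\frac12$ is best
possible as $\tau \to \infty$.
\end{abstract}

\section{Introduction}

By a \emph{node sequence} we mean an infinite sequence $\ba = (a_h)_{h \geq 0}$ of
real numbers with $0 \leq a_0 < a_1 < \cdots$. Its first $n$ terms determine the
invertible Vandermonde matrix
\begin{equation*}
V_n(\ba) := \begin{bmatrix}
1 & a_0 & \cdots & a_0^{n-1} \\
\vdots & \vdots & \ddots & \vdots \\
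1 & a_{n-1} & \cdots & a_{n-1}^{n-1}
\end{bmatrix}.
\end{equation*}
Write $V_n(\ba)^{-1} = [c_{i,j,n}]_{0 \leq i,j < n}$, and put
\begin{equation*}
M(\ba) := \lim_{n \to \infty} \ \max_{0 \leq i,j < n} |c_{i,j,n}| \in [1, \infty].
\end{equation*}
The maximum is nondecreasing in $n$ (Lemma~\ref{lem:basic}), so $M(\ba)$ is also the
best bound for the entries that holds for all $n$ at once.

Kane, Sanna, and Shallit~\cite{KSS} used such a bound, for the nodes $2^h$, in their
work on Waring's problem for binary powers. Sanna, Shallit, and Zhang~\cite{SSZ}
then proved that $M_b := M(1, b, b^2, \ldots)$ is finite for every $b > 1$, and gave
formulas for it. Their values increase quickly as $b$ approaches $1$: they find
$M_2 \doteq 5.194$ but $M_{1.2} \doteq 422349.8$. We ask how far their result can be
improved by a different choice of nodes. How small can the limit be if no node is
allowed to be larger than theirs? And how slowly can the nodes grow if the limit is
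to stay below a given bound?

Estimates for inverse Vandermonde matrices go back to Gautschi~\cite{Gautschi}. For
a fixed number of nodes, Beckermann~\cite{Beckermann} bounded the least possible
condition number, and Krebsbach, Trauzettel, and Calzona~\cite{KTC} optimized the
nodes of Richardson extrapolation. Shah and Urschel~\cite{SU} recently found
exponential rates for nodes on the unit circle. For infinite sequences of nodes, Ran
and Ser\'eny~\cite{RS} gave sufficient conditions for the convergence of the finite
section method. To our knowledge, neither question above has been answered. Bounds
for the condition number do not help, since $V_n(\ba)$ itself has very large entries.

Our first two theorems answer the first question up to a constant factor.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_1 > 0$ such that, for $1 < b \leq 2$, every node
sequence with $a_h \leq b^h$ for all $h$ satisfies
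\begin{equation*}
M(\ba) \geq C_1 (\log b)^{3/2} \exp\left( \frac{\pi^2}{5 \log b} \right).
\end{equation*}
\end{theorem}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_2$ such that, for $1 < b \leq 2$, some node
sequence with $a_h \leq b^h$ for all $h$, and with $a_h = b^h$ whenever
$b^h \geq 4$, satisfies
\begin{equation*}
M(\ba) \leq C_2 (\log b)^{3/2} \exp\left( \frac{\pi^2}{5 \log b} \right).
\end{equation*}
\end{theorem}

It follows that, as $b \to 1$, moving only the nodes below $4$ reduces $M_b$ to
$M_b^{3/5 + o(1)}$, and that no node sequence with $a_h \leq b^h$ achieves a smaller
exponent (Corollary~\ref{cor:35}).

For the second question, define
\begin{equation*}
B(\tau) := \max_{k \geq 0} \frac{\tau^{2k}}{(2k+1)!} \qquad (\tau \geq 0).
\end{equation*}
The maximum occurs at $2k = \tau + O(1)$, so Stirling's formula gives
\begin{equation}\label{eq:B}
B(\tau) = \frac{e^{\tau}}{\tau \sqrt{2 \pi \tau}} \bigl(1 + O(1/\tau)\bigr)
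\qquad (\tau \to \infty).
\end{equation}
We say that $\ba$ has \emph{type} $\tau$ if $\pi h/\sqrt{a_h} \to \tau$ as
$h \to \infty$.

\begin{theorem}\label{thm:type}
Every node sequence with $M(\ba) < \infty$ has a finite type $\tau \geq 0$, and
$M(\ba) \geq \frac12 B(\tau)$.
\end{theorem}

\begin{theorem}\label{thm:sharp}
For every $\tau > 0$, the nodes $a_h = (\pi h/\tau)^2$ satisfy
$M(\ba) \leq 2B(\tau)$. For all sufficiently large $\tau$, there is a node sequence
of type $\tau$ with $M(\ba) \leq \bigl(\frac12 + O(1/\tau)\bigr) B(\tau)$.
\end{theorem}

The quadratic threshold itself comes from classical ideas. The existence of the type
is a variant of Krein's theorem on entire functions whose reciprocals are sums of
simple fractions (see Borichev and Sodin~\cite[Theorem~B]{BS}), and the bound for
the squares follows from Euler's product for the sine. What is new in
Theorems~\ref{thm:type} and~\ref{thm:sharp} is the lower bound and the sharpness of
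its constant.

\section{Preliminaries}

All constants implied by $O$, $\ll$, and $\gg$ are absolute. For a node sequence
$\ba$, let
\begin{equation*}
S := \sum_{h \geq 0} \frac{1}{1 + a_h}, \qquad
D := \sum_{h \geq 0} \frac{a_h}{(1 + a_h)^2}, \qquad
w_j := \prod_{h \neq j} \frac{1 + a_h}{|a_h - a_j|}, \qquad
W := \sup_{j \geq 0} w_j .
\end{equation*}
Note that $D \leq S$ and $W \geq w_0 \geq 1$. The $w_j$ are infinite versions of the
products in Gautschi's bound~\cite{Gautschi}.

\begin{lemma}\label{lem:basic}
Each $|c_{i,j,n}|$ is nondecreasing in $n$. If $\ell_{i,j}$ is its limit, then
$M(\ba) = \sup_{i,j} \ell_{i,j}$ and $\ell_{0,0} \geq 1$. If $M(\ba) < \infty$,
then $S < \infty$. If $S < \infty$, then
\begin{equation}\label{eq:column}
\sum_{i \geq 0} \ell_{i,j} X^i = \prod_{h \neq j} \frac{X + a_h}{|a_h - a_j|}
= w_j \prod_{h \neq j} \frac{X + a_h}{1 + a_h} .
\end{equation}
\end{lemma}

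\begin{proof}
Column $j$ of $V_n(\ba)^{-1}$ lists the coefficients of the $j$th Lagrange
polynomial. These alternate in sign because the nodes are nonnegative, so
\begin{equation*}
\sum_{0 \leq i < n} |c_{i,j,n}| X^i
= \prod_{\substack{0 \leq h < n \\ h \neq j}} \frac{X + a_h}{|a_h - a_j|} .
\end{equation*}
Passing from $n$ to $n+1$ multiplies this by $(X + a_n)/(a_n - a_j)$, which has
positive coefficients and constant term at least $1$. This gives the monotonicity,
as well as $\ell_{0,0} \geq 1$ and $\ell_{1,0} \geq \sum_{h \geq 1} 1/a_h$. If
$S < \infty$, the products converge locally uniformly in $X$, which gives
\eqref{eq:column}.
\end{proof}

The next lemma uses the standard probabilistic interpretation of polynomials with
nonpositive real zeros (see, e.g., \cite{Pitman}).

\begin{lemma}\label{lem:MW}
Suppose that $S < \infty$.
\begin{enumerate}[(a)]
\item We have $W/\sqrt{1 + S} \ll M(\ba) \leq W$.
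\item If $D \geq 1$, then $M(\ba) \leq (1 + O(1/D))\, W/\sqrt{2 \pi D}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:column}, we have $\ell_{i,j} = w_j \Pr(Y = i)$, where $Y$ is a sum of
independent Bernoulli variables with means $1/(1 + a_h)$, $h \neq j$. The variance
$v$ of $Y$ lies in $[D - \frac14, D]$. By Chebyshev's inequality, some set of at
most $1 + 4\sqrt{S}$ integers contains $Y$ with probability at least $\frac34$. This
proves (a).

From $|1 - p + p e^{\ii\theta}|^2 = 1 - 2p(1-p)(1 - \cos\theta)$ we get
$|\E e^{\ii \theta Y}| \leq e^{-v(1 - \cos\theta)}$. Fourier inversion and Laplace's
method give
\begin{equation*}
\Pr(Y = i) \leq \frac{1}{2\pi} \int_{-\pi}^{\pi} e^{-v(1 - \cos\theta)}\, d\theta
= \frac{1 + O(1/v)}{\sqrt{2 \pi v}} ,
\end{equation*}
which proves (b).
\end{proof}

Define
\begin{equation*}
G_n(z) := \prod_{0 \leq h < n} \frac{a_h - z}{a_h + 1}, \qquad
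\delta(s) := \min\Bigl(1, \ \inf_{h \geq 0} |s - a_h|\Bigr).
\end{equation*}
If $S < \infty$, then $G_n$ converges locally uniformly to an entire function $G$
with $G(-1) = 1$ and $(1 + a_j)|G'(a_j)| = 1/w_j$.

\begin{lemma}\label{lem:point}
If $W < \infty$, then for all $n \geq 1$ and $s \geq 0$ we have
\begin{equation*}
|G_n(s)| \geq \frac{\delta(s)}{2W(1 + s)} .
\end{equation*}
\end{lemma}

\begin{proof}
Let $P(z) = (1 + z) G_n(z)$. Then $P'(-1) = 1$, and $|P'(a_j)| \geq 1/w_j$ for
$j < n$, since the factors of $w_j$ with $h \geq n$ exceed $1$. Thus
$|P'| \geq 1/W$ at every zero of $P$.

Suppose that $s$ lies between consecutive zeros $x < y$ of $P$, and put
$Q(z) = P(z)/((z - x)(z - y))$. All zeros of $Q$ are real and lie outside $[x,y]$,
so $\log |Q|$ is concave on $[x, y]$. Hence
$|Q(s)| \geq \min(|Q(x)|, |Q(y)|) \geq 1/(W(y - x))$, and
\begin{equation*}
|P(s)| \geq \frac{(s - x)(y - s)}{W(y - x)} \geq \frac{\min(s - x, y - s)}{2W}
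\geq \frac{\delta(s)}{2W} .
\end{equation*}
For $s > a_{n-1}$, the function $|P(s)|/(s - a_{n-1})$ is increasing, and so it is
at least $1/W$.
\end{proof}

We now describe the distribution of the nodes that will be used for
Theorem~\ref{thm:upper}. Let
\begin{equation*}
\rho(a) := \begin{cases}
\dfrac{2}{\pi a} \arcsin \dfrac{\sqrt{a}}{2}, & \text{if } 0 < a \leq 4; \\[2mm]
1/a, & \text{if } a \geq 4,
\end{cases}
\qquad\quad N(s) := \int_0^s \rho(a)\, da ,
\end{equation*}
and let $A \colon [0, \infty) \to [0, \infty)$ be the inverse function of $N$.

\begin{lemma}\label{lem:A}
The function $A$ has the following properties.
\begin{enumerate}[(a)]
\item We have $A(x) \leq e^x$, with equality for $x \geq \log 4$.
\item We have $A(x) = K(x^2)$, where $K'$ is continuous and positive on
$[0, \infty)$ and has bounded variation on bounded intervals.
\item For all $s \geq 0$ we have
\begin{equation*}
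U(s) := \int_0^\infty \log \frac{1 + A(x)}{|A(x) - s|}\, dx \leq \frac{\pi^2}{5},
\end{equation*}
with equality for $0 \leq s \leq 4$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $N(4) = \frac{4}{\pi} \int_0^1 y^{-1} \arcsin y \, dy = \log 4$. Since
$\rho(a) \leq 1/a$, with equality for $a \geq 4$, it follows that
$N(s) \geq \log s$, with equality for $s \geq 4$. This is (a).

On $[0,4]$, the function $N(s)/\sqrt{s}$ is a power series in $s$ with positive
coefficients. So the continuous function $(N^2)' = 2N\rho$ is positive and
increasing there. On $[4, \infty)$ it equals $2(\log s)/s$, which is decreasing. As
$K$ is the inverse function of $N^2$, we get (b).

For (c), let $\nu_R$ be the arcsine distribution on $[0, R]$, with density
$1/(\pi\sqrt{a(R - a)})$. Direct integration shows that
\begin{equation*}
\rho(a) = \int_{\max(4, a)}^\infty \frac{1}{\pi \sqrt{a(R - a)}} \, \frac{dR}{R} .
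\end{equation*}
(Mixtures of arcsine distributions are familiar from orthogonal polynomials;
see~\cite{KVA}.) We recall the classical formula
$\int \log|a - s| \, d\nu_R(a) = \log(R/4) + g_R(s)$, in which the Green function
$g_R$ is nonnegative, vanishes on $[0, R]$, and has
$g_R(-1) = 2 \arsinh R^{-1/2}$. The substitution $a = A(x)$ and Fubini's theorem
give
\begin{equation*}
U(s) = \int_4^\infty \bigl(g_R(-1) - g_R(s)\bigr) \frac{dR}{R}
\leq 4 \int_0^{1/2} \frac{\arsinh y}{y}\, dy ,
\end{equation*}
with equality for $0 \leq s \leq 4$. Put $\varphi = (1 + \sqrt5)/2$ and
$\lambda = \log \varphi = \arsinh \frac12$. The last integral is
\begin{equation*}
\int_0^{\lambda} u \coth u \, du = \frac{\lambda^2}{2} + \lambda \log(1 - \varphi^{-2})
+ \frac{\pi^2}{12} - \frac{\operatorname{Li}_2(\varphi^{-2})}{2} = \frac{\pi^2}{20},
\end{equation*}
by $1 - \varphi^{-2} = \varphi^{-1}$ and Landen's value
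$\operatorname{Li}_2(\varphi^{-2}) = \pi^2/15 - \lambda^2$ of the dilogarithm
\cite[Chapter~1]{Lewin}.
\end{proof}

We will also need some facts about the squares. Euler's product for the sine gives
\begin{equation}\label{eq:euler}
\prod_{h \geq 1} \Bigl(1 + \frac{y^2}{h^2}\Bigr) = \frac{\sinh \pi y}{\pi y}, \qquad
\prod_{\substack{h \geq 1 \\ h \neq j}} \Bigl|1 - \frac{j^2}{h^2}\Bigr| = \frac12
\quad (j \geq 1).
\end{equation}
Let $\beta_k := \pi^{2k}/(2k+1)!$, the coefficient of $y^{2k}$ in the first product.
Given $k \geq 1$, let $T$ be a random set of $k$ positive integers, chosen with
probability $\beta_k^{-1} \prod_{h \in T} h^{-2}$. Put
\begin{equation*}
\gamma_0 := \tfrac12, \qquad \gamma_j := \Pr(j \in T) \quad (j \geq 1),
\end{equation*}
so that $\sum_{j \geq 0} \gamma_j = k + \frac12$.

\begin{lemma}\label{lem:entropy}
For every $k \geq 1$ we have
$\sum_{j \geq 0} \gamma_j \log(1/\gamma_j) \leq (k + \frac12) \log 4$.
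\end{lemma}

\begin{proof}
Let $m = 2k + 1$. For $j \geq 1$, the number $\beta_k \gamma_j$ is the coefficient
of $y^{2k}$ in
\begin{equation*}
\frac{y^2}{y^2 + j^2} \cdot \frac{\sinh \pi y}{\pi y}
= \int_0^1 \cosh(\pi y (1 - s)) \cos(\pi j s) \, ds .
\end{equation*}
Thus $\gamma_j = m \int_0^1 (1 - s)^{m-1} \cos(\pi j s)\, ds$. It follows that
$\sum_{j \geq 0} \gamma_j \cos(\pi j s) = \frac{m}{2} F(s)$, where $F$ is the even
function of period $2$ that equals $(1 - s)^{m-1}$ on $[0,1]$.

Let $q_j = (1 + \pi^2 j^2/m^2)^{-1}$. Then
\begin{equation*}
\sum_{j \geq 1} q_j = \frac{m \coth m - 1}{2} = k + \frac{m}{e^{2m} - 1}, \qquad
\log \frac{1}{q_j} = 2 \int_0^\infty (1 - \cos \pi j s)\, e^{-ms}\, \frac{ds}{s} .
\end{equation*}
Summing the inequality $\gamma_j \log(q_j/\gamma_j) \leq q_j - \gamma_j$ over
$j \geq 1$, we obtain
\begin{equation}\label{eq:gibbs}
\sum_{j \geq 0} \gamma_j \log \frac{1}{\gamma_j}
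\leq \frac{\log 2}{2} + \frac{m}{e^{2m} - 1} + mI, \qquad
I := \int_0^\infty (1 - F(s))\, e^{-ms}\, \frac{ds}{s} .
\end{equation}
Bernoulli's inequality $y^{m-1} \geq (m-1) y - (m-2)$, with $y = (1 - s)e^s$, gives
\begin{equation*}
F(s) \geq (m-1)(1 - s) e^{-(m-2)s} - (m-2) e^{-(m-1)s}
\end{equation*}
for $0 \leq s \leq 1$. This also holds for $s > 1$, where the right side is
negative. Hence, by Frullani's integral,
\begin{equation*}
I \leq \log 2 + \log\Bigl(1 - \frac1m\Bigr)
- (m-2) \log\Bigl(1 + \frac{1}{2m-2}\Bigr) + \frac12 .
\end{equation*}
For $m = 3$ this gives $mI \leq m \log 2 - 0.385$, while the other two terms on the
right of \eqref{eq:gibbs} add up to less than $0.355$. For $m \geq 5$ those terms
add up to less than $0.347$, and the bounds $\log(1 - x) \leq -x - x^2/2$ and
$\log(1 + x) \geq x - x^2/2$ give
\begin{equation*}
mI \leq m \log 2 - \frac38 + \frac{1}{2m(m-1)} \leq m \log 2 - 0.35 .
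\end{equation*}
In both cases the sum is at most $m \log 2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We may assume that $M(\ba) < \infty$, so that $S$ and $W$ are finite. Put
$t = \log b$. We will average Lemma~\ref{lem:point} with respect to the harmonic
measure $\omega$ of $[0, 4]$ seen from $-1$. Explicitly, let $r = (3 - \sqrt5)/2$,
so that $r + 1/r = 3$. Then $\omega$ is the distribution of $s = 2 - 2\cos\theta$
when $\theta \in [-\pi, \pi]$ has the Poisson density
$(1 - r^2)/(2\pi |1 - re^{\ii\theta}|^2)$. For $a \geq 0$, define
\begin{equation*}
f(a) := \int \log \frac{1 + a}{|a - s|} \, d\omega(s) .
\end{equation*}
Write $a = 2 - \zeta - 1/\zeta$ with $|\zeta| \leq 1$. Then
\begin{equation*}
|a - s| = \frac{|1 - \zeta e^{\ii\theta}|\, |1 - \zeta e^{-\ii\theta}|}{|\zeta|},
\qquad 1 + a = \frac{|1 - r\zeta|\, |\zeta - r|}{r |\zeta|} ,
\end{equation*}
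so Poisson's formula gives $f(a) = \log\bigl(|\zeta - r|/(r|1 - r\zeta|)\bigr)$.
That is,
\begin{equation*}
f(a) = \begin{cases}
\log(1/r), & \text{if } 0 \leq a \leq 4; \\[1mm]
\log \dfrac{1 + y/r}{1 + ry}, & \text{if } a = 2 + y + 1/y \text{ with } 0 < y \leq 1.
\end{cases}
\end{equation*}
In particular, $f$ is nonincreasing, and $f(a) \gg 1/(1 + a)$.

Let $\Phi = \sum_{h \geq 0} f(a_h)$, so that $S \ll \Phi$. Since $f$ is constant on
$[0,4]$, Lemma~\ref{lem:A}~(a) shows that $f(e^x) = f(A(x))$ for all $x \geq 0$.
Using $a_h \leq e^{ht}$, Fubini's theorem, and Lemma~\ref{lem:A}~(c), we get
\begin{equation}\label{eq:Phi}
\Phi \geq \sum_{h \geq 0} f(e^{ht}) \geq \frac1t \int_0^\infty f(A(x))\, dx
= \frac1t \int U \, d\omega = \frac{\pi^2}{5t} .
\end{equation}

In the other direction, Lemma~\ref{lem:point} gives, for every $n$,
\begin{equation*}
\sum_{0 \leq h < n} f(a_h) = -\int \log|G_n| \, d\omega
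\leq \log(10 W) + \int \log \frac{1}{\delta} \, d\omega .
\end{equation*}
At most $6S$ nodes lie in $[0, 5]$. So for $u \geq 0$, the set of $s \in [0, 4]$
with $\delta(s) < e^{-u}$ has Lebesgue measure at most $12 S e^{-u}$. The density of
$\omega$ is $O(1/\sqrt{s(4 - s)})$, so this set has $\omega$-measure
$O(\sqrt{S e^{-u}})$. Its $\omega$-measure is also at most $1$. Integrating over $u$
gives $\int \log(1/\delta)\, d\omega \leq \log(1 + S) + O(1)$. Hence
$W \gg e^{\Phi}/(1 + S)$.

By \eqref{eq:Phi} we have $\Phi \geq \pi^2/(5t) > 3/2$. So Lemma~\ref{lem:MW}~(a)
gives
\begin{equation*}
M(\ba) \gg \frac{e^{\Phi}}{(1 + S)^{3/2}} \gg \frac{e^{\Phi}}{\Phi^{3/2}}
\gg t^{3/2} e^{\pi^2/(5t)} ,
\end{equation*}
where the last step holds because $e^x/x^{3/2}$ is increasing for $x \geq 3/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Put $t = \log b$ and
\begin{equation*}
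a_h := A(ht) \qquad (h \geq 0).
\end{equation*}
By Lemma~\ref{lem:A}~(a), we have $a_h \leq b^h$, with equality when $b^h \geq 4$.
The nodes in $[4, 16]$ show that $D \gg 1/t$. The two parts of Lemma~\ref{lem:MW}
give $M(\ba) \ll W/\sqrt{D} \ll t^{1/2} W$, so it suffices to prove that
\begin{equation}\label{eq:goal}
w_j \ll t \, e^{\pi^2/(5t)} \qquad (j \geq 0).
\end{equation}

We first dispose of large $j$, following the idea of \cite[Lemma~7]{SSZ}. Let $m$ be
the least integer with $b^m \geq 4$, so that $b^m < 8$. For $j \geq m$ we have
\begin{equation}\label{eq:wgeom}
w_j = \frac{1}{1 + b^{-j}} \prod_{0 \leq h < m} \frac{1 + a_h}{b^j - a_h}
\ \prod_{h \geq m} (1 + b^{-h}) \ \prod_{h \geq 1} \frac{1}{1 - b^{-h}}
\ \prod_{1 \leq h \leq j - m} \frac{1}{b^h - 1} .
\end{equation}
Therefore $w_{j+1}/w_j \leq b/(b^{j+1-m} - 1)$, which is at most $1$ when
$b^j \geq 16$. The first such $j$ has $b^j < 32 < e^4$. So we need only prove
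\eqref{eq:goal} when $\xi := jt \leq 4$.

For these $j$ we compare $\ba$ with the nodes $(ht)^2$. By \eqref{eq:euler},
\begin{equation}\label{eq:wsq}
w_j^* := \prod_{h \neq j} \frac{1 + (ht)^2}{|(ht)^2 - \xi^2|}
\leq \frac{2}{1 + \xi^2} \cdot \frac{\sinh(\pi/t)}{\pi/t} \leq t\, e^{\pi/t} .
\end{equation}
We have $\log(w_j/w_j^*) = \sum_{h \neq j} \psi(ht)$, where
\begin{equation*}
\psi(x) := \log \frac{1 + A(x)}{1 + x^2} - \log \frac{A(x) - A(\xi)}{x^2 - \xi^2} ,
\end{equation*}
extended by continuity to $x = \xi$.

We claim that $\psi$ and its total variation on $[0, \infty)$ are $O(1)$, uniformly
for $0 \leq \xi \leq 4$. Indeed,
\begin{equation*}
\frac{A(x) - A(\xi)}{x^2 - \xi^2} = \int_0^1 K'\bigl(u x^2 + (1 - u)\xi^2\bigr)\, du .
\end{equation*}
By Lemma~\ref{lem:A}~(b), for $0 \leq x \leq 5$ this lies between two positive
constants, and its variation is at most that of $K'$ on $[0, 25]$. This proves the
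claim on $[0,5]$. On $[5, \infty)$ we have
\begin{equation*}
\psi(x) = \log \frac{e^x + 1}{e^x - A(\xi)} - \log \frac{x^2 + 1}{x^2 - \xi^2},
\end{equation*}
a difference of two uniformly bounded monotone functions, and the claim follows.

The difference between $\sum_{h \geq 0} \psi(ht)$ and $t^{-1} \int_0^\infty \psi$ is
bounded by the total variation of $\psi$. Since
$\int_0^\infty \log\bigl((1 + x^2)/|x^2 - \xi^2|\bigr) dx = \pi$, we obtain
\begin{equation*}
\log \frac{w_j}{w_j^*} = \frac{U(a_j) - \pi}{t} + O(1) .
\end{equation*}
Now \eqref{eq:wsq} and Lemma~\ref{lem:A}~(c) give \eqref{eq:goal}.
\end{proof}

We can now measure how far the geometric progression is from the optimum.

\begin{corollary}\label{cor:35}
Let $\mu_b$ be the infimum of $M(\ba)$ over all node sequences with $a_h \leq b^h$
for all $h$. Then $\log \mu_b / \log M_b \to 3/5$ as $b \to 1^+$.
\end{corollary}

\begin{proof}
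Let $t = \log b$. Theorems~\ref{thm:lower} and~\ref{thm:upper} give
$t \log \mu_b \to \pi^2/5$. For the nodes $b^h$ we have $S \ll 1/t$, so
$\log M_b = \log W + O(\log(2/t))$ by Lemma~\ref{lem:MW}~(a). For these nodes,
\eqref{eq:wgeom} holds with $m = 0$, and its last product is largest when
$j = \lfloor (\log 2)/t \rfloor$. Comparing monotone sums with integrals, we find
that $t \log W$ tends to
\begin{equation*}
\int_0^\infty \log \frac{1 + e^{-x}}{1 - e^{-x}} \, dx
- \int_0^{\log 2} \log(e^x - 1)\, dx = \frac{\pi^2}{4} + \frac{\pi^2}{12}
= \frac{\pi^2}{3} . \qedhere
\end{equation*}
\end{proof}

\section{Proof of Theorem~\ref{thm:type}}

\begin{proof}
By Lemmas~\ref{lem:basic} and~\ref{lem:MW}, both $S$ and $W$ are finite. We first
show that the type exists. For real $x$, put
$\chi(x) = \log\bigl(2W(1 + x^2)/\delta(x^2)\bigr) \geq 0$. We have
\begin{equation*}
\log \frac{1}{\delta(s)} \leq \sum_{h \geq 0} \log^+ \frac{1}{|s - a_h|}, \qquad
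\int_0^\infty \log^+ \frac{1}{|s - a_h|} \ \frac{ds}{\sqrt{s}\,(1 + s)}
\ll \frac{1}{1 + a_h} ,
\end{equation*}
so $\chi(x)/(1 + x^2)$ is integrable. Let $\widetilde\chi$ be the Poisson integral
of $\chi$ in the upper half-plane. Then $\widetilde\chi(\ii y) = o(y)$ as
$y \to \infty$.

The polynomial $G_n(z^2)$ has only real zeros, so $\log|G_n(z^2)|$ is the Poisson
integral of its boundary values. By Lemma~\ref{lem:point}, it is at least
$-\widetilde\chi(z)$. Letting $n \to \infty$, we see that
$\log|G(z^2)| + \widetilde\chi(z)$ is a nonnegative harmonic function in the upper
half-plane. By the Herglotz representation, its value at $\ii y$ is
$(\tau + o(1))y$ for some finite $\tau \geq 0$. Thus
\begin{equation*}
\sum_{h \geq 1} \log(1 + R/a_h) = (\tau + o(1)) \sqrt{R} \qquad (R \to \infty).
\end{equation*}
For $\tau > 0$, the Tauberian theorem of Valiron and Titchmarsh
\cite[Chapter~4]{Boas} states that this relation implies
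$\#\{h : a_h \leq R\} = (\tau/\pi + o(1))\sqrt{R}$. The same conclusion holds for
$\tau = 0$, because each term with $a_h \leq R$ is at least $\log 2$. So $\ba$ has
type $\tau$.

It remains to prove that, for every $k \geq 0$,
\begin{equation}\label{eq:row}
L := \sup_{j \geq 0} \ell_{k,j} \geq \frac12 \cdot \frac{\tau^{2k}}{(2k+1)!} .
\end{equation}
This is clear if $k = 0$ or $\tau = 0$, so assume that $k \geq 1$ and $\tau > 0$. By
\eqref{eq:column}, subtracting $a_0$ from every node does not increase $L$, and it
preserves the type. Multiplying every node by $c > 0$ multiplies both sides of
\eqref{eq:row} by $c^{-k}$. We may therefore assume that $a_0 = 0$ and $\tau = \pi$.
Then $a_h = h^2 e^{u_h}$ for $h \geq 1$, where $u_h \to 0$. In the rest of the
proof, $h$ ranges over the positive integers.

Let $T$ and $\gamma_j$ be as in Lemma~\ref{lem:entropy}, and put
$Z = \sum_{h \in T} u_h$. By \eqref{eq:column},
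\begin{equation}\label{eq:prob}
\ell_{k,0} = \beta_k\, \E e^{-Z}, \qquad
\ell_{k,j} = \beta_k \gamma_j \, \E\bigl[e^{-Z} \bigm| j \in T\bigr]
\prod_{h \neq j} \Bigl|1 - \frac{a_j}{a_h}\Bigr|^{-1} \quad (j \geq 1).
\end{equation}
The plan is to bound each $\log \ell_{k,j}$ from below by an affine function of the
$u_h$, and to show that the linear parts cancel when weighted by the $\gamma_j$.
Put $v_j = j^2 \gamma_j u_j$. Since $j^2 \gamma_j \leq \beta_{k-1}/\beta_k$, we have
$v_j \to 0$. Jensen's inequality gives
\begin{equation}\label{eq:zero}
\gamma_0 \log \frac{\ell_{k,0}}{2 \beta_k \gamma_0} \geq -\frac12 \E Z
= -\frac12 \sum_{j \geq 1} \frac{v_j}{j^2} .
\end{equation}

Now let $j \geq 1$. The function $-\log|1 - e^y|$ is convex on each of the
half-lines $y < 0$ and $y > 0$, and $\log(a_j/a_h)$ has the same sign as
$\log(j^2/h^2)$. Hence, for $h \neq j$,
\begin{equation*}
-\log\Bigl|1 - \frac{a_j}{a_h}\Bigr| \geq -\log\Bigl|1 - \frac{j^2}{h^2}\Bigr|
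+ \frac{j^2 (u_j - u_h)}{h^2 - j^2} .
\end{equation*}
Write $\gamma_{j,h} = \Pr(j \in T \text{ and } h \in T)$. By \eqref{eq:euler},
\eqref{eq:prob}, and Jensen's inequality,
\begin{equation*}
\gamma_j \log \frac{\ell_{k,j}}{2 \beta_k \gamma_j} \geq -\gamma_j u_j
- \sum_{h \neq j} \gamma_{j,h} u_h
+ \sum_{h \neq j} \frac{j^2 \gamma_j (u_j - u_h)}{h^2 - j^2} .
\end{equation*}
Exchanging $j$ and $h$ in the sets that contain exactly one of them shows that
$j^2(\gamma_j - \gamma_{j,h}) = h^2(\gamma_h - \gamma_{j,h})$. Thus
$\gamma_{j,h} = (h^2\gamma_h - j^2\gamma_j)/(h^2 - j^2)$, and the last inequality
becomes
\begin{equation}\label{eq:tangent}
\gamma_j \log \frac{\ell_{k,j}}{2 \beta_k \gamma_j}
\geq -\frac{v_j}{j^2} + \sum_{h \neq j} \frac{v_j - v_h}{h^2 - j^2} .
\end{equation}

We add \eqref{eq:zero} to the sum of \eqref{eq:tangent} over $1 \leq j \leq J$. The
telescoping identity $\sum_{h \neq j} 1/(h^2 - j^2) = 3/(4j^2)$ applies once to the
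terms in $v_j$, and once more, with the indices exchanged, to the terms in $v_h$
with $h \leq J$. As $-\frac12 - 1 + \frac34 + \frac34 = 0$, we are left with
\begin{equation}\label{eq:sum}
\sum_{0 \leq j \leq J} \gamma_j \log \frac{L}{2 \beta_k \gamma_j}
\geq -\frac12 \sum_{j > J} \frac{v_j}{j^2}
- \sum_{1 \leq j \leq J < h} \frac{v_j + v_h}{h^2 - j^2} .
\end{equation}
For $1 \leq j \leq J$ we have
\begin{equation*}
\sum_{h > J} \frac{1}{h^2 - j^2} = \frac{1}{2j} \sum_{J - j < i \leq J + j} \frac1i
\ll \frac1J \log \frac{2J}{J - j + 1} .
\end{equation*}
These quantities have sum $O(1)$ over $j \leq J$, and for fixed $j$ they tend to $0$
as $J \to \infty$. Since $v_j \to 0$, the right side of \eqref{eq:sum} tends to $0$.
By Lemma~\ref{lem:entropy}, we conclude that
\begin{equation*}
\Bigl(k + \frac12\Bigr) \log \frac{L}{2\beta_k}
\geq \sum_{j \geq 0} \gamma_j \log \gamma_j \geq -\Bigl(k + \frac12\Bigr) \log 4 .
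\end{equation*}
So $L \geq \beta_k/2$, which is \eqref{eq:row}.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
Let $a_h = (\pi h/\tau)^2$. Then $\ell_{0,j} \leq 1$ for all $j$. For $k \geq 1$,
formulas \eqref{eq:euler} and \eqref{eq:prob}, after scaling, give
$\ell_{k,j} = 2\gamma_j \tau^{2k}/(2k+1)! \leq 2B(\tau)$. This proves the first
claim.

For the second, we shift these nodes so as to make $w_1, w_2, \ldots$ nearly equal.
Let $\tau$ be large, and put $\theta(x) = \tau x - 2 \arctan x$, so that
$\theta' \geq \tau - 2$. Define
\begin{equation*}
a_h := x_h^2, \quad \text{where } \theta(x_h) = \pi h \qquad (h \geq 0).
\end{equation*}
Then $x_0 = 0$ and $\pi h/\tau \leq x_h < \pi(h + 1)/\tau$. So $\ba$ has type
$\tau$, and
\begin{equation}\label{eq:D}
D = \frac{\tau}{\pi} \int_0^\infty \frac{x^2\, dx}{(1 + x^2)^2} + O(1)
= \frac{\tau}{4} + O(1).
\end{equation}

Let $H$ be the entire function of order $\frac12$ given by
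\begin{equation*}
H(x^2) = (1 - x^2) \frac{\sin \tau x}{x} - 2 \cos \tau x .
\end{equation*}
For $x, y > 0$ we have
\begin{equation*}
H(x^2) = \frac{(1 + x^2) \sin \theta(x)}{x}, \qquad
H(-y^2) = \frac{(1 - y)^2 e^{\tau y} - (1 + y)^2 e^{-\tau y}}{2y} .
\end{equation*}
Hence $H$ vanishes at $a_1, a_2, \ldots$. It also vanishes at $-y_+^2$ and
$-y_-^2$, where $y_\pm$ solves $y - 1 = \pm(1 + y)e^{-\tau y}$. The intermediate
value theorem on the interval $|y - 1| \leq 3e^{-\tau}$ provides such solutions, and
they satisfy
\begin{equation*}
y_\pm^2 = 1 \pm 4 e^{-\tau} \bigl(1 + O(\tau e^{-\tau})\bigr).
\end{equation*}

The function $\cot \tau x$ is uniformly bounded on the circles
$|x| = \pi(n + \frac12)/\tau$. So for large $n$, Rouch\'e's theorem shows that $H$
has as many zeros in the disc $|z| < (\pi(n + \frac12)/\tau)^2$ as
$(1 - z)\sin(\tau\sqrt z)/\sqrt z$ has, namely $n + 1$. These must be
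$a_1, \ldots, a_{n-1}$ and $-y_\pm^2$. Thus $H$ has no other zeros, and all its
zeros are simple. Hadamard's factorization theorem gives
\begin{equation*}
\frac{z H(z)}{(z + y_+^2)(z + y_-^2)} = C\, G(z)
\end{equation*}
for some constant $C$. Since $G(-1) = 1$ and $H(-1) = -2e^{-\tau}$, we have
$|C| = \frac18 e^{\tau} (1 + O(\tau e^{-\tau}))$.

The derivative of $zH(z)$ at $a_j$ has absolute value
$\frac12 (1 + a_j) \theta'(x_j)$ if $j \geq 1$, and $\theta'(0)$ if $j = 0$. So for
every $j \geq 0$,
\begin{equation*}
\frac{1}{w_j} = (1 + a_j) |G'(a_j)|
\geq \frac{\tau - 2}{2|C|} \cdot \frac{(1 + a_j)^2}{(a_j + y_+^2)(a_j + y_-^2)}
= 4\tau e^{-\tau} \bigl(1 + O(1/\tau)\bigr).
\end{equation*}
By Lemma~\ref{lem:MW}~(b) and \eqref{eq:D},
\begin{equation*}
M(\ba) \leq \frac{e^{\tau}}{2\tau \sqrt{2\pi\tau}} \bigl(1 + O(1/\tau)\bigr),
\end{equation*}
and comparison with \eqref{eq:B} finishes the proof.
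\end{proof}

\begin{remark}
For geometric nodes, the largest entry stays in a corner of the matrix whose size
does not depend on $n$ \cite[Theorem~1]{SSZ}. This can fail at quadratic growth,
even when $M(\ba)$ is finite. For $\ba = (1, 4, 9, \ldots)$, formulas
\eqref{eq:column} and \eqref{eq:euler} show that $\ell_{k,j} < 2\beta_k$ for
$k \geq 1$, that $\ell_{k,j} \to 2\beta_k$ as $j \to \infty$, and that
$\ell_{0,j} = 2$. So $M(\ba) = 2\beta_1 = \pi^2/3$, which is smaller than $M_2$. No
$\ell_{k,j}$ attains this value, and hence the position of the largest entry tends
to infinity with $n$. If the first node is deleted, leaving $(4, 9, 16, \ldots)$,
then $\ell_{0,j} = 2(j+1)(j+3)$ and the limit becomes infinite.
\end{remark}

\section{Final remarks}

Our proofs rely on the nodes being nonnegative, and we make no claim about nodes of
both signs or complex nodes. Theorems~\ref{thm:type} and~\ref{thm:sharp} determine
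the infimum of $M(\ba)$ over node sequences of type $\tau$ up to a factor
$1 + O(1/\tau)$. Theorems~\ref{thm:lower} and~\ref{thm:upper} determine $\mu_b$ only
up to a bounded factor, and we leave the following refinement open.

\begin{conjecture}
As $b \to 1^+$, the quantity
$\mu_b\, (\log b)^{-3/2} \exp\bigl(-\pi^2/(5 \log b)\bigr)$ converges.
\end{conjecture}

\end{document}
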